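# Least Squares and Stochastic Complexity for Gaussian Autoregressions of Order up to Nearly Half the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical theory of least squares autoregression requires the order $k$ to be much smaller than the sample size $n$, although the estimate exists for all $k\le n/2$. We treat the whole range $k\le(1/2-\delta)n$, for any fixed $\delta>0$ and large $n$. The process is assumed stationary and Gaussian, with spectral density bounded above and away from zero. When $k$ is proportional to $n$, we show that the least eigenvalue of the sample covariance matrix is $\exp(-\Theta(\sqrt{\ln n}))$. Despite this degeneracy, the mean squared error of the estimate is $O(k/n)$ throughout the range. Akaike's final prediction error formula holds whenever $k/n\to0$, provided that the model is correct or $k\to\infty$. For a correct model, and with the recursions started after a suitable $O(k)$ observations, predictive least squares has mean penalty $\sigma^2k\ln(n/k)+O(k)$. Under the same conditions, sequentially normalized least squares attains the minimax redundancy $\frac k2\ln\frac nk+\frac12\ln n$ to within $O(k)$.

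*Key words:* time series, final prediction error, predictive least squares, stochastic complexity, random Toeplitz matrices

## 1 Introduction

We study autoregressions

$$y_t=\beta'\bar x_t+\eta_t,\qquad \bar x_t=(y_{t-1},\ldots,y_{t-k})',$$

fitted to a real, zero-mean, stationary Gaussian process. Its spectral density $f$, normalized so that unit white noise has $f=1$, is assumed to satisfy

$$1\le f\le\kappa. \tag{1}$$

Any density bounded above and away from zero takes this form after rescaling. The vector $\beta$ gives the best linear predictor of order $k$. We write $\sigma_k^2=\mathbb E\eta_t^2$ and $\Sigma=\mathbb E\bar x_t\bar x_t'$, so that $I\preceq\Sigma\preceq\kappa I$. The innovations $\epsilon_t$ of the process have variance $\sigma^2$, and $1\le\sigma^2\le\sigma_k^2\le\kappa$. The difference

$$\Delta=\sigma_k^2-\sigma^2$$

is zero if the AR($k$) model is correct. For a fixed process it tends to zero as $k\to\infty$.

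Let $X_n$ have the columns $\bar x_{k+1},\ldots,\bar x_n$, let $G_n=X_nX_n'$, and let $b_n=G_n^{-1}\sum_{t=k+1}^n\bar x_ty_t$ be the least squares estimate. The matrix $G_n$ is singular if $k>n/2$. We fix $\delta\in(0,1/2)$ and assume only that

$$1\le k\le(\tfrac12-\delta)n,\qquad n\ge n_0. \tag{2}$$

Unless stated otherwise, $n_0$, the positive constants $c,C$, and the constants in $O(\cdot)$ depend only on $\delta$ and $\kappa$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

Three measures of the fitted model are central to order selection. The first is its prediction error on an independent realization, $\sigma_k^2+R(n,k)$, where

$$R(n,k)=\mathbb E\,(b_n-\beta)'\Sigma(b_n-\beta).$$

Akaike's *final prediction error* [1] rests on the approximation $R(n,k)\approx\sigma^2k/n$.

The other two are sequential. Put

$$c_t=\bar x_t'G_{t-1}^{-1}\bar x_t,\quad d_t=\frac{c_t}{1+c_t},\quad e_t=y_t-b_{t-1}'\bar x_t,\quad e_t^+=y_t-b_t'\bar x_t=(1-d_t)e_t .$$

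The *predictive least squares* criterion [17], started at time $m$, is

$$\mathrm{PLS}(n,k)=\sum_{t=m+1}^ne_t^2 .$$

The *sequentially normalized least squares* criterion of Rissanen, Roos and Myllymäki [18] uses the sums $s_t=\sum_{i=m+1}^t(e_i^+)^2$ instead. For $t\ge m+2$ it gives $y_t$ the conditional density proportional to $s_t^{-(t-m)/2}$. These are Student densities, and the negative logarithm of their product is

$$\mathrm{SNLS}(n,k)=\frac{n-m}2\ln(\pi s_n)-\ln\Gamma\Big(\frac{n-m}2\Big)+\sum_{t=m+1}^n\ln(1+c_t)-\ln|e_{m+1}|. \tag{3}$$

In [18] the recursion starts as soon as the estimate is unique. We start later, at a time $m$ for which the pair $(k,m)$ satisfies (2). For example, with $\delta=1/6$ one can take $m=\max\{3k,n_0\}$.

SNLS was proposed for small samples as well as large ones. For AR models, however, its optimality is proved in [18] only almost surely, with $k$ fixed and $n\to\infty$. The classical results on PLS are in [7] and [21], and moments of $G_n^{-1}$ for fixed $k$ are bounded in [6]. For growing orders, Berk [2] assumed $k^3/n\to0$ and Shibata [19] assumed $k^2/n\to0$. The results of Ing and Wei [9] and Ing [8] on prediction errors, which allow non-Gaussian noise, assume $k^{2+\varepsilon}=O(n)$. Concentration bounds for shift-structured regressors, such as those in [5], need $n$ to exceed $k$ by a logarithmic factor. For independent regressor vectors, by contrast, proportional dimensions are well understood [13], [14].

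There is a real obstacle in the autoregressive case. Onatski and Kargin [15] showed, for Gaussian white noise and proportional dimensions, that the least eigenvalue of $G_n/n$ tends to zero faster than every power of $1/\ln n$. In the other direction they obtained a polynomial lower bound, for the circulant analogue of $X_n$. Thus no argument that bounds $G_n^{-1}$ by its norm can give the rate $k/n$.

In Section 2 we determine the order of the logarithm of this eigenvalue. We also prove a weighted inequality which confines the degeneracy to rare frequencies. In Section 3 we deduce that $R(n,k)=O(k/n)$ under (1) and (2), and that Akaike's approximation has relative error $O(\sqrt{k/n}+\sqrt\Delta)$. In Section 4 we find the mean of PLS and prove that SNLS is minimax to within $O(k)$ for the AR($k$) processes satisfying (1). We do not identify the $O(k)$ terms, which are of leading order when $k$ is proportional to $n$.

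## 2 Random regressor matrix

Our first result describes how close $G_n$ comes to being singular.

**Theorem 1** *Let (1) and (2) hold. Then for all $L\ge0$,*

$$P\{\lambda_{\min}(G_n/n)<e^{-L}\}\le Cn\exp(-cL\min\{L,n\}). \tag{4}$$

*If also $k\ge\delta n$, then with probability tending to one as $n\to\infty$,*

$$e^{-C\sqrt{\ln n}}\le\lambda_{\min}(G_n/n)\le e^{-c\sqrt{\ln n}}. \tag{5}$$

Before the proof we set up a frequency representation and establish two lemmas.

We first embed the data in a periodic process; compare [4]. Let $J=100\lceil\kappa\rceil n$ and $\omega_l=2\pi l/J$. For a vector $a$ indexed by $\mathbb Z_J$ put

$$\hat a_l=J^{-1/2}\sum_ta_te^{-\mathrm it\omega_l}.$$

This transform is unitary, and the cyclic convolution $a*b$ has transform $\sqrt J\,\hat a\hat b$. Vectors in $\mathbb R^k$ are regarded as supported on $\{1,\ldots,k\}$.

Let $f_N$ be the Fejér mean of $f$ with multipliers $(1-|h|/N)_+$, so that $1\le f_N\le\kappa$. For $N=J/2$, the trigonometric polynomial $f^\circ=(Nf_N-nf_n)/(N-n)$ lies between $1/2$ and $2\kappa$. Its degree is less than $J/2$, and its Fourier coefficients agree with those of $f$ up to lag $n$.

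We may therefore regard $y_1,\ldots,y_n$ as part of a real Gaussian vector $y$ on $\mathbb Z_J$ whose transform $\xi=\hat y$ has $\mathbb E|\xi_l|^2=f^\circ(\omega_l)$. The $\xi_l$ with $0\le l\le J/2$ are independent. They are real at the two endpoints and circular complex normal otherwise, and $\xi_{-l}=\overline{\xi_l}$. Note that $v'\bar x_t=(v*y)_t$ for $k<t\le n$.

With $|\cdot|$ denoting cyclic distance from zero for indices, let

$$\langle j,l\rangle=1+\min\{|j-l|,|j+l|\}.$$

For fixed $j$ this takes each value at most four times, and $\langle i,j\rangle\le\langle i,l\rangle\langle l,j\rangle$. Consequently, for nonnegative numbers $a_l$, any $\gamma>0$ and any $i$,

$$l\text{ maximizes }a_l\langle i,l\rangle^{-\gamma}\quad\Longrightarrow\quad a_j\le a_l\langle j,l\rangle^{\gamma}\ \text{ for all }j. \tag{6}$$

For $A\subset\mathbb Z_J$ and weights $D_l=D_{-l}>0$, let $H_A(D)$ be the matrix of the quadratic form $\sum_lD_l|\hat v_l|^2$ on real vectors supported in $A$. We shall use the following finite form of Szegő's inequality:

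$$\ln\det H_A(D)\ge\frac{|A|}J\sum_l\ln D_l. \tag{7}$$

To see it, note that by concavity the logarithm of the eigenvalue belonging to a unit eigenvector $v$ is at least $\sum_l|\hat v_l|^2\ln D_l$. The sum of $|\hat v_l|^2$ over an orthonormal basis is $|A|/J$.

Next we need a short filter with good frequency localization, which we construct as in Ingham [10]. Let $K$ be the convolution, over $i\ge1$, of the uniform distributions on $\{0,\ldots,\lfloor\delta ni^{-3/2}/6\rfloor\}$. It is supported in $[0,\delta n/2]$. Put $K(\omega)=\sum_tK_te^{-\mathrm it\omega}$, so that $K(0)=1$. For $|\omega|\le\pi$, the $i$th factor of $K(\omega)$ has modulus at most $\min\{1,6\pi i^{3/2}/(\delta n|\omega|)\}$. Counting the factors below $1/e$ gives $|K(\omega_l)|\le C\exp(-c|l|^{2/3})$. We can thus fix a function $\psi(x)=C_0\exp(-c_0x^{2/3})$ such that

$$|K(\omega_l-\omega_j)|\,\langle j,l\rangle\le\psi(\langle j,l\rangle). \tag{8}$$

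Let $p=\lfloor(1-\delta)n/2\rfloor$, $A_1=\{1,\ldots,p\}$ and $A_2=\{p+1,\ldots,n\}$. Then $|A_2|-|A_1|\ge\delta n$. Let $\mathcal U_j$ be the set of real vectors $u$ supported in $A_1$ such that

$$|\hat u_j|\ge\tfrac12,\qquad|\hat u_l|\le\psi(\langle j,l\rangle)\ \text{ for all }l.$$

This set is nonempty, as the construction in the proof of Lemma 2 shows for $v=(1,0,\ldots,0)'$. Define

$$\rho_j^2=\min_{u\in\mathcal U_j}\frac1n\sum_{t\in A_2}(u*y)_t^2 .$$

Thus $\rho_j$ is small when some filter concentrated near the frequency $\omega_j$ nearly annihilates the data. Since $\rho_j$ is a minimum of seminorms,

$$|\rho_j(\xi)-\rho_j(\xi^\circ)|^2\le C\sum_l\psi(\langle j,l\rangle)^2|\xi_l-\xi_l^\circ|^2. \tag{9}$$

**Lemma 1** *For $n\ge n_0$, all $j$, and all $L\ge0$,*

$$P\{\rho_j<e^{-L}\}\le C\exp(-cL\min\{L,n\}).$$

*In particular, for every $q>0$ we have $\mathbb E\rho_j^{-q}\le C(q)$ when $n\ge n_0(q)$.*

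**Proof.** We compare the size of a net with a small ball probability, as is done for independent entries in [13]. Here both quantities will be controlled by (7), with the same weights.

We may assume that $L$ is large. Let $\Lambda=\{l:\langle j,l\rangle\le C_1L^{3/2}\}$, with $C_1$ so large that

$$e^{2L}\sum_{l\notin\Lambda}\langle j,l\rangle\,\psi(\langle j,l\rangle)^2\le1. \tag{10}$$

The cardinality $\ell$ of $\Lambda$ is at most $\min\{CL^{3/2},J\}$. To each $a\in e^L\mathcal U_j$ assign the *profile* $h_l=\lfloor\ln\max\{1,|\hat a_l|\}\rfloor$. It is even in $l$ and vanishes off $\Lambda$, and there are at most $(2L)^\ell$ profiles. Write $|h|_1=\sum_lh_l$.

We first show that every profile satisfies

$$|h|_1\ge cL\min\{L,n\}. \tag{11}$$

Let $u\in\mathcal U_j$ and $U(\omega)=J^{-1/2}\sum_tu_te^{-\mathrm it\omega}$. Since $p\le J/200$, Bernstein's inequality gives $\sup|U|\le2C_0$ and $\sup|U^{(r)}|\le2C_0p^r$. Take $r=\lfloor\min\{L,n\}/6\rfloor$, and suppose that $|\hat u_l|\le e^{-L/2}$ at $r$ of the indices $j+1,\ldots,j+2r$.

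Interpolate $U$ at these $r$ frequencies by an algebraic polynomial, and evaluate at $\omega_j$. The absolute values of the Lagrange coefficients sum to at most

$$\sum_{i=1}^r\frac{(2r)^{r-1}}{(i-1)!\,(r-i)!}\le(4e)^r .$$

The interpolation error is at most $2C_0p^r(4\pi r/J)^r/r!\le2C_05^{-r}$. Hence $\frac12\le(4e)^re^{-L/2}+2C_05^{-r}$, which is false for large $L$ and $n$. So at least $r$ indices have $h_l\ge\lfloor L/2\rfloor$, and (11) follows.

We next cover the vectors with a given profile $h$. Put $H=H_{A_1}(e^{-2h})$. By (10), each of these vectors satisfies $a'Ha\le e^2\ell+1\le9\ell$. We have $H\preceq I$, and the range $E$ of $I-H$ has dimension at most $\ell$. The component of $a$ orthogonal to $E$ has norm at most $3\sqrt\ell$. The component in $E$ lies in the ellipsoid $\{v\in E:v'Hv\le9\ell\}$, which contains the ball of radius $3\sqrt\ell$ in $E$.

Choose a maximal set of vectors with profile $h$ whose components in $E$ are $3\sqrt\ell$-separated. Every vector with this profile is within $9\sqrt\ell$ of this net. By comparison of volumes and (7), the size of the net is at most

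$$3^\ell(\det H)^{-1/2}\le3^\ell\exp\big(|A_1|\,|h|_1/J\big). \tag{12}$$

Outside an event of probability $Ce^{-cL^2}$, we have $|\xi_l|^2\le L^2\langle j,l\rangle$ for all $l$. In that case, for a vector $a$ and its net point $a^\circ$, (10) gives

$$n^{-1}|(a-a^\circ)*y|^2\le CL^2(L^{3/2}\ell+1)\le CL^5 .$$

If also $\rho_j<e^{-L}$, then some net point $a$ of some profile satisfies

$$\frac1n\sum_{t\in A_2}(a*y)_t^2\le L^6. \tag{13}$$

Finally we bound the probability of (13) for a fixed $a$. A centered Gaussian vector $Y$ with covariance $V$ satisfies

$$P\{|Y|\le\tau\}\le e^{1/2}\,\mathbb Ee^{-|Y|^2/(2\tau^2)}=e^{1/2}\det(I+V/\tau^2)^{-1/2}.$$

In (13) we have $\tau=L^3$ and $I+V/\tau^2=H_{A_2}(D)$, where $D_l=1+(J/n)f^\circ(\omega_l)|\hat a_l|^2L^{-6}$. These weights are at least $1$ everywhere and at least $e^{2h_l}L^{-6}$ on $\Lambda$. By (7), the probability of (13) is at most

$$2L^{3\ell}\exp\big(-|A_2|\,|h|_1/J\big). \tag{14}$$

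Multiply (12) by (14), sum over the profiles, and use (11). This gives

$$P\{\rho_j<e^{-L}\}\le Ce^{-cL^2}+2(6L^4)^\ell\exp(-cL\min\{L,n\}).$$

As $L\to\infty$ we have $\ell\ln(6L^4)=o(L\min\{L,n\})$ uniformly in $n$, which proves the tail bound. Integrating it gives the moments. □

The next lemma passes from localized filters to arbitrary ones. Its selection of good frequencies is related to that in [12]. Put

$$Z_i=\max_j\rho_j^{-2}\langle i,j\rangle^{-1/2}.$$

Bounding the maximum by a sum shows that $\|Z_i\|_q\le C(q)$ for $q>2$ and $n\ge n_0(q)$, and hence also for smaller $q$.

**Lemma 2** *Under (1) and (2), almost surely, for all $v,s\in\mathbb R^k$,*

$$\sum_i\frac{|\hat v_i|^2}{Z_i}\le\frac Cn\,v'G_nv,\qquad s'G_n^{-1}s\le\frac Cn\sum_iZ_i|\hat s_i|^2. \tag{15}$$

**Proof.** Let $v\ne0$. Call $j$ a *peak* if $|\hat v_l|\le\langle j,l\rangle|\hat v_j|$ for all $l$. Let $K^j_t=K_te^{\mathrm it\omega_j}$.

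For a peak $j$, the vector $K^j*v/|\hat v_j|$ is supported in $A_1$ by (2). Its transform has modulus one at $j$, and by (8) it is bounded by $\psi(\langle j,l\rangle)$ at $l$. The transforms of its real and imaginary parts obey the same upper bound, so one of these parts belongs to $\mathcal U_j$.

Let $z$ equal $v*y$ on $\{k+1,\ldots,n\}$ and vanish elsewhere. Then $|z|^2=v'G_nv$, and $K^j*v*y=K^j*z$ on $A_2$. Therefore

$$n\sum_{j\text{ peak}}\rho_j^2|\hat v_j|^2\le\sum_j|K^j*z|^2=\sum_l|\hat z_l|^2\sum_j|K(\omega_l-\omega_j)|^2\le C\,v'G_nv .$$

Given $i$, let $j$ maximize $|\hat v_j|/\langle i,j\rangle$. By (6), $j$ is a peak. Moreover $|\hat v_i|\le|\hat v_j|/\langle i,j\rangle$, so that

$$|\hat v_i|^2/Z_i\le\rho_j^2|\hat v_j|^2\langle i,j\rangle^{-3/2}.$$

Summing over $i$ proves the first inequality. The second follows from $s'G_n^{-1}s=\sup_v(s'v)^2/v'G_nv$ and the Cauchy–Schwarz inequality. □

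**Proof (of Theorem 1).** By (15), $\lambda_{\min}(G_n/n)\ge c\min_j\rho_j^2$. Lemma 1 and a union bound give (4), and hence the lower bound in (5).

For the upper bound we look for a run of small Fourier coefficients, as in Lifshitz's argument for random potentials. Let $r=\lfloor c_1\sqrt{\ln n}\rfloor$. Let $w$ be the distribution of one plus the sum of $r$ independent variables uniform on $\{0,\ldots,\lfloor(k-1)/r\rfloor\}$. It is supported in $\{1,\ldots,k\}$, so $|w|^2\ge1/k$. Since $k\ge\delta n$, there is an integer constant $D$ such that $W(\omega)=\sum_tw_te^{-\mathrm it\omega}$ satisfies

$$|W(\omega_l)|\le\min\{1,Dr/(e|l|)\}^r .$$

Testing $G_n$ on the vector $(w_te^{\mathrm it\omega_j})$ gives, for every $j$,

$$\lambda_{\min}(G_n/n)\le\sum_l|W(\omega_l-\omega_j)|^2|\xi_l|^2\le\sum_{|l-j|\le Dr}|\xi_l|^2+2Dr\,e^{-2r}\max_l|\xi_l|^2 .$$

The interval $0<l<J/2$ contains $cn/r$ disjoint runs of length $2Dr+1$. They are independent, and on each of them all $|\xi_l|\le e^{-r}$ with probability at least $e^{-Cr^2}$. For small $c_1$ this is at least $n^{-1/2}$. With probability tending to one, some run has this property and $\max_l|\xi_l|^2\le C\ln n$. The last display is then at most $Cr(\ln n)e^{-2r}$. □

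## 3 Least squares estimates

By Theorem 1, the norm of $nG_n^{-1}$ can diverge. We now show that in mean square this matrix still acts as a bounded operator on every vector that is a low degree polynomial in the data. No independence between the vector and the matrix is needed.

We use the equivalence of moments of Gaussian polynomials [11, Chapter 5]: a polynomial $Y$ of degree at most $r$ in jointly Gaussian variables satisfies

$$\|Y\|_q\le C(q,r)\|Y\|_2. \tag{16}$$

**Theorem 2** *Let (1) and (2) hold, and let the components of $s\in\mathbb R^k$ be polynomials of degree at most $r$ in $y_1,\ldots,y_n$. Then, for $q\ge1$,*

$$\|s'G_n^{-1}s\|_q\le\frac Cn\,\mathbb E|s|^2, \tag{17}$$

$$\mathbb E|G_n^{-1}s|^2\le\frac C{n^2}\,\mathbb E|s|^2. \tag{18}$$

*Here $C$ and $n_0$ may also depend on $q$ and $r$.*

**Proof.** By (15) and Hölder's inequality, the left side of (17) is at most $Cn^{-1}\sum_i\|Z_i\|_{2q}\|\hat s_i\|_{4q}^2$. Now (16) and Parseval's identity give (17). The same argument applies if $s$ also involves additional independent Gaussian variables.

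For (18), drop the subscript $n$ and put $v=G^{-1}s$. By (4) and (17), $\mathbb E|v|^2$ is finite. We must show that $v$ does not concentrate at the frequencies where $Z_j$ is large. To do so we resample the data near each such frequency.

Put

$$a_l=\max\{1,\rho_l^{-1},|\xi_l|\},\qquad a_j^*=\max_la_l\langle j,l\rangle^{-1/4},$$

so that $Z_j\le(a_j^*)^2$. For a power of two $T$, define the band $B(l,T)=\{i:\langle i,l\rangle\le16T^4\}$ and the event

$$\mathcal A(l,T)=\{T\le a_l<2T,\ \ a_i\le a_l\langle i,l\rangle^{1/4}\text{ for all }i\}.$$

Let $T_0$ be a large power of two. Suppose that $a_j^*\ge T_0$, and let $l$ attain the maximum defining $a_j^*$. By (6), $\mathcal A(l,T)$ occurs for some $T\ge T_0$. Also $\langle j,l\rangle\le a_l^4$, so $j\in B(l,T)$. Applying (15) to the remaining indices $j$, we obtain

$$|v|^2\le\frac{CT_0^2}n\,s'G^{-1}s+\sum_{T\ge T_0}\sum_l\mathbf 1_{\mathcal A(l,T)}\sum_{j\in B(l,T)}|\hat v_j|^2. \tag{19}$$

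Fix $l$ and a large $T$, and write $\mathcal A$ and $B$ for short. On $\mathcal A$, (9) gives $|\rho_l(\xi)-\rho_l(\xi\mathbf 1_B)|\le1/T$. Hence $\mathcal A$ is contained in the event

$$\mathcal A^\circ=\{|\xi_l|\ge T\}\cup\{\rho_l(\xi\mathbf 1_B)\le2/T\},$$

which depends only on the $\xi_i$ with $i\in B$. By (9), the mean square of $\rho_l(\xi)-\rho_l(\xi\mathbf 1_B)$ decreases faster than any power of $T$. Together with Lemma 1 and Markov's inequality, this gives $P(\mathcal A^\circ)\le CT^{-18}$.

Let $\tilde y$ be obtained by replacing the $\xi_i$, $i\in B$, with an independent copy. It has the same law as $y$ and is independent of $\mathcal A^\circ$. Mark quantities computed from $\tilde y$ by a tilde, and put

$$w=y-\tilde y,\qquad X_w=X-\tilde X,\qquad u=\tilde G^{-1}\tilde s,\qquad z=\tilde X'u,$$

with $z$ supported on $\{k+1,\ldots,n\}$. Then

$$v=u+G^{-1}(s-\tilde s)-G^{-1}XX_w'u-G^{-1}X_wz. \tag{20}$$

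The event $\mathcal C=\{\max_{i\in B}|\tilde\xi_i|\le T\}$ is independent of $y$ and has probability at least $1/2$. On $\mathcal A\cap\mathcal C$, every $i\in B$ satisfies $a_i^*\le4T^2$, and therefore $Z_i\le16T^4$ and $|\hat w_i|\le5T^2$. Off $B$, the transform $\hat w$ vanishes.

We bound the last two terms of (20) on this event. Since $X'G^{-1}X$ is a projection,

$$(XX_w'u)'G^{-1}(XX_w'u)\le|u*w|^2\le CnT^4\sum_{i\in B}|\hat u_i|^2 .$$

For every $x\in\mathbb R^k$ we have $|x'X_wz|\le\sqrt J\sum_i|\hat x_i\hat w_i\hat z_i|$. The first inequality of (15) then gives

$$(X_wz)'G^{-1}(X_wz)\le C\sum_iZ_i|\hat w_i\hat z_i|^2\le CT^8\sum_{i\in B}|\hat z_i|^2 .$$

The same inequality shows that $\sum_{j\in B}|\hat x_j|^2\le CT^4x'Gx/n$ for all $x$. Applying this to the last three terms of (20), we get on $\mathcal A\cap\mathcal C$

$$\sum_{j\in B}|\hat v_j|^2\le CT^{12}\sum_{i\in B}\Big(|\hat u_i|^2+\frac{|\hat z_i|^2}n\Big)+\frac{CT^4}n(s-\tilde s)'G^{-1}(s-\tilde s).$$

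The sum on the right is a function of $\tilde y$, so it is independent of $\mathcal A^\circ$. The mean $p_i$ of its $i$th term does not depend on $l$ or $T$, and by (17),

$$\sum_ip_i\le\mathbb E|v|^2+Cn^{-2}\mathbb E|s|^2 .$$

For the last term we use the Cauchy–Schwarz inequality and (17). Inserting $\mathbf 1_{\mathcal C}$ costs at most a factor of two, so

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{j\in B}|\hat v_j|^2\Big]\le CT^{-6}\sum_{i\in B}p_i+CT^{-5}n^{-2}\,\mathbb E|s-\tilde s|^2. \tag{21}$$

We now sum over $l$. Each index belongs to at most $CT^4$ of the bands $B(l,T)$. Expand $s$ in orthonormal Hermite products of the independent real coordinates of $\xi$. Then $\mathbb E|s-\tilde s|^2$ is twice the sum of the squared coefficients of the terms that involve a coordinate in $B$. Each term involves at most $r$ coordinates, so

$$\sum_l\mathbb E|s-\tilde s|^2\le CT^4\,\mathbb E|s|^2 .$$

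The sum of (21) over $l$ is thus at most $CT^{-1}(\mathbb E|v|^2+n^{-2}\mathbb E|s|^2)$. Substitution in (19) yields

$$\mathbb E|v|^2\le CT_0^2n^{-2}\mathbb E|s|^2+CT_0^{-1}\mathbb E|v|^2,$$

where $C$ does not depend on $T_0$. Taking $T_0\ge2C$ proves (18). □

The final prediction error formula follows from two applications of this theorem.

**Theorem 3** *Let (1) and (2) hold. Then $\mathbb E|b_n-\beta|^2\le Ck/n$, and*

$$R(n,k)=\frac{\sigma^2k}n\Big(1+O\big(\sqrt{k/n}+\sqrt\Delta\big)\Big). \tag{22}$$

**Proof.** Let $N=n-k$ and $S_n=\sum_{t=k+1}^n\bar x_t\eta_t$, so that $b_n-\beta=G_n^{-1}S_n$. For centered, jointly Gaussian vectors $Y_1,Y_2$ with covariance matrices $V_1,V_2$, we have $\operatorname{Var}(Y_1'Y_2)\le2\operatorname{tr}(V_1V_2)$. Both $\eta_t$ and $\mu_t=\eta_t-\epsilon_t$ are uncorrelated with $\bar x_t$, and $\mathbb E\mu_t^2=\Delta$. Applying the variance bound to each component gives

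$$\mathbb E|S_n|^2\le2\kappa^2kN,\qquad\mathbb E\Big|\sum_{t=k+1}^n\bar x_t\mu_t\Big|^2\le2\kappa\Delta kN. \tag{23}$$

The first claim now follows from (18).

For the second, put $u=\Sigma^{-1}S_n/N$. Then

$$b_n-\beta-u=-G_n^{-1}(G_n-N\Sigma)u .$$

We claim that

$$\mathbb E|(G_n-N\Sigma)u|^2\le Ckn\,\mathbb E|u|^2. \tag{24}$$

Let $M$ be a $k\times k$ Toeplitz matrix with diagonals $\tau_h$, $|h|<k$, and symbol $\tau(\omega)=\sum_h\tau_he^{-\mathrm ih\omega}$. Suppose that the entries of $M$ and of a vector $x$ are polynomials of bounded degree in the data. Since $Mx$ is part of the convolution of $\tau$ and $x$, Parseval's identity, the Cauchy–Schwarz inequality and (16) give

$$\mathbb E|Mx|^2\le C\sup_\omega\mathbb E|\tau(\omega)|^2\;\mathbb E|x|^2. \tag{25}$$

Padding $y_1,\ldots,y_n$ with zeros on both sides, we can write

$$G_n=M_0-M_1M_1'-M_2M_2' .$$

Here $M_0$ is Toeplitz with diagonals $\sum_{t=1}^{n-|h|}y_ty_{t+|h|}$. The matrices $M_1$ and $M_2$ consist of the padded regressors at times $1,\ldots,k$ and $n+1,\ldots,n+k$. We bound the three resulting contributions in turn.

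- The matrices $M_1$ and $M_2$ are Toeplitz, and their symbols have mean square at most $\kappa k$. Two applications of (25) give $\mathbb E|M_iM_i'u|^2\le Ck^2\mathbb E|u|^2$.
- The symbol of $M_0$ is a quadratic form in the data with at most $2kn$ nonzero coefficients, each bounded by one. Its variance is at most $4\kappa^2kn$, and (25) applies to $M_0-\mathbb EM_0$.
- The matrix $\mathbb EM_0-N\Sigma$ has symbol $kf_k$, and hence norm at most $\kappa k$.

This proves (24). By (18), (23) and (24), we have $\mathbb E|b_n-\beta-u|^2\le Ck^2/n^2$.

Write $u=u_1+u_2$ according to $\eta_t=\epsilon_t+\mu_t$. Since the $\bar x_t\epsilon_t$ are martingale differences, $\mathbb Eu_1'\Sigma u_1=\sigma^2k/N$. By (23), $\mathbb Eu_2'\Sigma u_2\le C\Delta k/n$. The triangle inequality gives

$$R(n,k)^{1/2}=\sigma\sqrt{k/N}+O\big(\sqrt{\Delta k/n}+k/n\big),$$

and squaring proves (22). □

## 4 Sequential criteria

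We now turn to PLS and SNLS. Throughout this section the starting time satisfies

$$1\le k\le(\tfrac12-\delta)m,\qquad m\ge n_0. \tag{26}$$

Put $Q_t=S_t'G_t^{-1}S_t$. By (17) and (23), for all $t\ge m$,

$$\|c_{t+1}\|_4\le Ck/t,\qquad\|Q_t\|_4\le Ck,\qquad\mathbb E\operatorname{tr}G_t^{-1}\le Ck/t. \tag{27}$$

For large orders these moments are not enough. We also need to know that $c_t$ rarely exceeds a fixed multiple of $k/t$.

**Lemma 3** *Under (1) and (26), there is a constant $C_2$ such that $\|(c_t-C_2k/t)_+\|_2\le C/t$ for all $t>m$.*

**Proof.** Use the notation of Section 2 with $n=t-1$, and put $x=\bar x_t$. By (15),

$$c_t\le\frac Cn\Big(\sum_iZ_i^2\Big)^{1/2}\Big(\sum_i|\hat x_i|^4\Big)^{1/2}.$$

We bound both sums by Gaussian concentration [3, Theorem 5.6]: a $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $\exp(-a^2/(2\lambda^2))$.

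By (9), the function $F=(\sum_j\max\{\rho_j,n^{-1/20}\}^{-8})^{1/2}$ is $Cn^{1/4}$-Lipschitz in $y$. By Lemma 1, its mean is at most $C\sqrt n$, and all $\rho_j\ge n^{-1/20}$ except with probability $Cne^{-c\ln^2n}$. So, except with probability $Cn^{-4}$,

$$\sum_iZ_i^4\le C\sum_j\rho_j^{-8}=CF^2\le Cn,$$

and consequently $\sum_iZ_i^2\le Cn$.

The norm $(\sum_i|\hat x_i|^4)^{1/4}$ has mean at most $Ck^{1/2}n^{-1/4}$. It is $(k/J)^{1/4}$-Lipschitz in $x$, because $\max_i|\hat x_i|\le\sqrt{k/J}\,|x|$. Hence $\sum_i|\hat x_i|^4\le Ck^2/n$ except with probability $e^{-c\sqrt k}$.

It follows that $P\{c_t>C_2k/t\}\le Ck^{-4}$. Hölder's inequality and (27) complete the proof. □

The next theorem extends the $k\ln n$ law to all orders allowed by (26).

**Theorem 4** *Let (1) and (26) hold, and let $n\ge m+2$. Then*

$$\mathbb E\,\mathrm{PLS}(n,k)=(n-m)\sigma_k^2+\big(\sigma^2+O(\Delta)\big)\,k\ln\frac nm+O(k), \tag{28}$$

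$$\mathbb E\,\mathrm{SNLS}(n,k)\le\frac{n-m}2\ln(2\pi e\sigma_k^2)+\frac{1+\Delta}2\,k\ln\frac nm+\frac12\ln n+Ck. \tag{29}$$

**Proof.** The arithmetic–geometric mean inequality gives

$$-k\ln(\operatorname{tr}G_t^{-1}/k)\le\ln\det G_t\le k\ln(\operatorname{tr}G_t/k).$$

By Jensen's inequality and (27), $\mathbb E\ln\det G_t=k\ln t+O(k)$ for $t\ge m$. We also have $1+c_t=\det G_t/\det G_{t-1}$ and $0\le\ln(1+c_t)-d_t\le c_t^2$. Since $\sum_{t>m}\mathbb Ec_t^2\le Ck$, it follows that

$$\sum_{t=m+1}^n\mathbb E\ln(1+c_t)=k\ln\frac nm+O(k),\qquad\sum_{t=m+1}^n\mathbb Ed_t=k\ln\frac nm+O(k). \tag{30}$$

Write $e_t=\epsilon_t+\zeta_t$, where $\zeta_t=\mu_t-(b_{t-1}-\beta)'\bar x_t$. The pair $(\zeta_t,d_t)$ is independent of $\epsilon_t$. Since $((b_{t-1}-\beta)'\bar x_t)^2\le c_tQ_{t-1}$, (27) gives $\|\zeta_t^2\|_2\le C(\Delta+k^2/t)$.

The residual sum of squares at time $t$ equals $\sum_{i=k+1}^t\eta_i^2-Q_t$, and its increment is $(1-d_t)e_t^2$; see [21]. Taking expectations,

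$$\mathbb E(1-d_t)e_t^2=\sigma_k^2+\mathbb EQ_{t-1}-\mathbb EQ_t. \tag{31}$$

Thus the numbers $\alpha_t=\mathbb E(1-d_t)\zeta_t^2$ satisfy

$$\alpha_t=\Delta+\sigma^2\mathbb Ed_t+\mathbb EQ_{t-1}-\mathbb EQ_t. \tag{32}$$

Because $d_t=c_t(1-d_t)$, Lemma 3 gives

$$\mathbb Ed_t\zeta_t^2\le C_2\frac kt\,\alpha_t+\frac Ct\Big(\Delta+\frac{k^2}t\Big).$$

Substitute (32) and sum over $t$. As $Q_t\ge0$, summation by parts bounds $\sum_t(k/t)(\mathbb EQ_{t-1}-\mathbb EQ_t)$ above by $(k/m)\mathbb EQ_m$. With (27) we obtain

$$0\le\sum_{t=m+1}^n\mathbb Ed_t\zeta_t^2\le Ck+C\Delta k\ln\frac nm. \tag{33}$$

Since $\mathbb Ee_t^2=\sigma^2+\alpha_t+\mathbb Ed_t\zeta_t^2$, (28) follows from (30), (32) and (33).

For SNLS, note that $(e_t^+)^2=(1-d_t)e_t^2-d_t(1-d_t)e_t^2$, and that the subtracted term has mean at least $\sigma^2\mathbb E(d_t-d_t^2)$. By (30) and (31),

$$\mathbb Es_n\le(n-m)\sigma_k^2-\sigma^2k\ln\frac nm+Ck .$$

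The inequality $\ln x\le x-1$ then gives

$$\frac{n-m}2\,\mathbb E\ln\frac{s_n}{(n-m)\sigma_k^2}\le-\frac{\sigma^2}{2\sigma_k^2}\,k\ln\frac nm+Ck .$$

The variable $e_{m+1}$ has a density bounded by $(2\pi)^{-1/2}$, so $-\mathbb E\ln|e_{m+1}|\le C$. Insert these bounds and (30) in (3), and apply Stirling's formula. Since $1-\sigma^2/(2\sigma_k^2)\le(1+\Delta)/2$, we get (29). □

We finish with the optimality of SNLS. Let $\kappa>1$, and let $\mathcal P_k$ be the class of stationary Gaussian AR($k$) processes satisfying (1). Let $m$ be the least integer satisfying (26), so that $k\le m\le Ck$. The *redundancy* of a conditional density $g$ under a process in $\mathcal P_k$ is

$$\mathbb E\big[-\ln g(y_{m+2},\ldots,y_n\mid y_1,\ldots,y_{m+1})\big]-\frac{n-m-1}2\ln(2\pi e\sigma^2).$$

For fixed $k$, the benchmark is Rissanen's $\frac{k+1}2\ln n$ [16]. The following version is uniform in the order.

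**Theorem 5** *For all $k\ge1$ and $n\ge m+2$, the minimax redundancy over $\mathcal P_k$ and the maximal redundancy of SNLS over $\mathcal P_k$ both equal*

$$\frac k2\ln\frac nk+\frac12\ln n+O(k).$$

**Proof.** The upper bound is (29) with $\Delta=0$. For the lower bound we use the standard comparison of redundancy with mutual information.

Let

$$\Omega=\Big\{\beta:\ \sup_\omega\Big|\sum_{t=1}^k\beta_te^{-\mathrm it\omega}\Big|\le\varepsilon\Big\},$$

and give $\theta=(\beta,\sigma^2)$ the uniform prior on $\Omega\times[\kappa^{1/3},\kappa^{2/3}]$. For small $\varepsilon=\varepsilon(\kappa)$, all the corresponding processes belong to $\mathcal P_k$.

By Bernstein's inequality, $\beta\in\Omega$ if the real and imaginary parts of the sum are at most $\varepsilon/4$ in modulus at $8k$ equally spaced frequencies. Šidák's inequality [20] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\Omega$ has probability at least $c^k$ under $N(0,I/k)$, and hence volume at least $(c/\sqrt k)^k$. The differential entropy of the prior therefore satisfies

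$$h(\theta)\ge-\tfrac k2\ln k-Ck .$$

Write $y^n=(y_1,\ldots,y_n)$. The prior average of the redundancy of any $g$ is at least

$$I(\theta;y^n\mid y^{m+1})=h(\theta)-I(\theta;y^{m+1})-h(\theta\mid y^n).$$

All the covariance matrices lie between $I$ and $\kappa I$, so $I(\theta;y^{m+1})\le\frac{m+1}2\ln\kappa\le Ck$.

By Theorem 3, $b_n$ estimates $\beta$ with mean squared error at most $Ck/n$. By (27), the residual sum of squares divided by $n-k$ estimates $\sigma^2$ with mean squared error at most $C(1/n+k^2/n^2)\le Ck/n$. Since the normal law maximizes entropy for a given second moment,

$$h(\theta\mid y^n)\le\frac k2\ln\frac Cn+\frac12\ln\frac{Ck}n .$$

These three estimates give the lower bound. □
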